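# Doubly exponential complexity of extragradient-type methods for relatively monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Lipschitz continuous, relatively monotone variational inequalities over products of $m$ compact convex sets in Euclidean spaces. For fixed $m$, in the worst case over the weights, the extragradient method with a suitable constant step needs $\Theta(\varepsilon^{-2\cdot3^{m-1}})$ iterations to attain accuracy $\varepsilon$ in every block. The best constant scaling of the blocks, chosen from the weights and $\varepsilon$, gives the exponent $2^{m+1}-2$. The lower bounds hold in dimension $2m$ for a class of methods with bounded steps which includes the proximal point method.

*Keywords:* Variational inequalities; Product sets; Relative monotonicity; Extragradient method; Lower bounds

## 1. Introduction

The cost mapping of a variational inequality (VI) over a product set may become monotone after its blocks are multiplied by positive weights. This condition goes back to Rosen [13]. Konnov [8] studied it, in a more general form, under the name of relative monotonicity. He observed that methods for monotone VIs can then be applied to the weighted mapping. The existence results of [8] are indifferent to the size of the weights, so it is natural to ask how much of the efficiency of these methods is also independent of the weights.

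For monotone Lipschitz VIs, the iterates of the extragradient method [9] attain accuracy $\varepsilon$ after $\Theta(\varepsilon^{-2})$ steps; see Golowich et al. [6] and Cai et al. [3]. Averaging [11] and anchoring [15] reduce the exponent to 1. A change of norm transfers such estimates to the weighted case, but introduces the ratio of the extreme weights. This ratio also enters the recent rates for harmonic games [10]. We know of no earlier sharp estimates for these methods which are uniform in the weights.

We show that uniform estimates exist, but that their exponents grow exponentially with the number $m$ of blocks. For the extragradient method with a small constant step, the exact exponent is $2\cdot3^{m-1}$, that is, $2,6,18,\dots$. If the blocks are scaled by the best constants depending on the weights and on $\varepsilon$, the exact exponent is $2^{m+1}-2$. It is attained by truncated *reciprocals* of the weights, whereas scaling by the weights themselves admits no uniform estimate for $m\ge2$. The lower bounds apply to all methods which take bounded steps and evaluate the mapping near the current point, in the sense of Definition 2. The weights in the examples depend on $\varepsilon$, as they must. We also treat anchoring and averaging.

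Our examples are chains of weakly damped oscillators, each driven at resonance by a high harmonic of its predecessor. Resonance in periodic games was studied by Fujimoto et al. [5]. Dagan et al. [4] used oscillators and frequency doubling to obtain regret lower bounds for Optimistic Hedge in general-sum games. A doubly exponential bound of a different nature, for fictitious play in potential games, is given in [2]. Our upper bounds combine the residual estimate of [3] with an analysis of slowly varying problems; cf. [1], where other measures of variation are used.

Throughout, subscripts refer to blocks and superscripts to iterations. We write $P_K$ for the projection onto $K$, $N_K(x)$ for the normal cone to $K$ at $x$, and $\mathbf 1=(1,\dots,1)$. We identify $\mathbb R^2$ with $\mathbb C$ and set $D=\{z\in\mathbb C:|z|\le2\}$.

## 2. Basic definitions

Let $M=\{1,\dots,m\}$. For $s\in M$, let $K_s$ be a nonempty compact convex set in a Euclidean space $X_s$. Set $K=\prod_sK_s$ and give $X=\prod_sX_s$ the Euclidean norm. The VI with cost mapping $G=(G_s):K\to X$ asks for $x^*\in K$ such that
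$$\langle G_s(x^*),y_s-x_s^*\rangle\ge0\qquad\forall y_s\in K_s,\ s\in M.\tag{1}$$
We measure accuracy by the gap function
$$g(x)=\max_{s\in M}\ \max_{y_s\in K_s}\langle G_s(x),x_s-y_s\rangle,$$
which vanishes exactly at the solutions.

**Definition 1.** Let $\alpha$ be a positive vector. We say that VI (1) belongs to $\mathcal V(\alpha)$ if every $K_s$ has diameter at most 4, $G$ is 1-Lipschitz, and
$$\sum_{s\in M}\alpha_s\langle G_s(x)-G_s(y),x_s-y_s\rangle\ge0\qquad\forall x,y\in K.\tag{2}$$

Condition (2) is relative monotonicity with two equal weight vectors, as in [8, Section 4]. The constants 4 and 1 are normalizations. For $\gamma\in(0,1]^m$, set $G^{(\gamma)}=(\gamma_sG_s)$. Replacing $G$ with $G^{(\gamma)}$ does not change the solutions. The gap always refers to $G$.

**Definition 2.** Let $B\ge1$, let $F:K\to X$ be continuous, and set $\Phi_s=\max_K\|F_s\|$. A sequence $\{x^k\}\subset K$ is *$B$-local for $F$* if, for every $k$,
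$$x^{k+1}=P_K\Big(x^k-\lambda_k\sum_lc_lF(y^l)\Big),\qquad0\le\lambda_k\le B,$$
where the finitely many points $y^l\in K$ and real numbers $c_l$ may depend on $k$ and satisfy
$$\sum_lc_l=1,\qquad\sum_l|c_l|\,\|y^l_s-x^k_s\|\le B\Phi_s\quad\forall s\in M.$$

No restriction is placed on how these data are selected. A projected step with step size $\lambda$ along a value of $F$ moves block $s$ by at most $\lambda\Phi_s$. Hence the projection, extragradient, proximal point and Popov [12] methods are $B$-local for arbitrary, possibly adaptive, step sizes in $[0,B]$. So are combined relaxation iterations (cf. [7]) of the form $x^{k+1}=P_K(x^k-\lambda_kF(y^k))$, where $\lambda_k\in[0,B]$ and $y^k$ lies between $x^k$ and $P_K(x^k-F(x^k))$.

## 3. Lower bounds

In this section, we fix $B\ge1$ and $0<\varepsilon\le10^{-5}/B$, and set
$$A=160B,\qquad\rho=10\varepsilon,\qquad\sigma=12A\rho^2 .$$
Then $\rho\le1/(12A)$, $B\sigma<10^{-4}$ and $\sigma\le(500\sqrt B\,\varepsilon)^2$. We begin with one step of a single forced oscillator.

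**Lemma 1.** *Let $0<\omega\le\rho$, $\mu=A\omega^2$, $0\le\lambda\le B$ and $\zeta=e^{i\lambda\omega}$. Let $z\in D$, $|u|\le1$, $|\eta|\le8B\omega^2$ and*
$$z^+=P_D\big(z+\lambda(i\omega z-\mu(z-u)+\eta)\big).$$
*Then:*

*(i) $|z^+-\zeta z|\le4\lambda\mu$;*

*(ii) if $u^+\in D$ and $|u^+-\zeta u|\le\lambda\mu/16$, then $|z^+-u^+|\le(1-\lambda\mu)|z-u|+\lambda\mu/8$.*

**Proof.** Note that $\mu\le\omega/12$ and $\lambda\mu\le1$. The point being projected equals $\zeta(z-\lambda\mu(z-u))+r$, where
$$r=(1+i\lambda\omega-\zeta)z+(\zeta-1)\lambda\mu(z-u)+\lambda\eta .$$
We have
$$|r|\le\lambda^2\omega^2+3\lambda^2\omega\mu+8\lambda B\omega^2\le10\lambda B\omega^2=\lambda\mu/16 .$$
Both assertions follow, since the projection does not increase the distances to $\zeta z\in D$ and $u^+\in D$. □

Choose a $C^\infty$ function $\varphi:[0,\infty)\to[0,1]$ which vanishes near 0, equals 1 on $[1/2,\infty)$, and satisfies $0\le\varphi'\le3$. For an integer $n\ge1$, set
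$$h_n(re^{it})=\varphi(r)e^{int}.$$
This mapping is smooth. The singular values of its derivative are $\varphi'(r)$ and $n\varphi(r)/r$, so it is $3n$-Lipschitz. Also, $h_n(\zeta z)=\zeta^nh_n(z)$ if $|\zeta|=1$.

Let $\gamma\in(0,1]^m$ and $j\in M$. Given positive numbers $\omega_1,\dots,\omega_j$, put $\mu_s=A\omega_s^2$ and $n_s=\omega_s/\omega_{s-1}$. We call these numbers *admissible* if
$$\omega_j=\rho\gamma_j,\qquad\omega_s\le\rho\gamma_s\ \ (1\le s\le j),\qquad n_s\in\mathbb Z,\ \ 192\le n_s\le\frac{\gamma_s}{6\mu_s}\ \ (2\le s\le j).$$
On $K=D^m$, define
$$F_s(x)=-i\omega_sx_s+\mu_s(x_s-u_s(x)),\qquad1\le s\le j,\tag{3}$$
where $u_1(x)=0$ and $u_s(x)=h_{n_s}(x_{s-1})$ for $s\ge2$. Set $G_s=F_s/\gamma_s$ for $s\le j$ and $G_s(x)=x_s/2$ for $s>j$.

**Lemma 2.** *Suppose that $\omega_1,\dots,\omega_j$ are admissible.*

*(i) The resulting VI belongs to $\mathcal V(\alpha)$ whenever $\alpha_s\le\mu_1^2\alpha_{s-1}$ for $s=2,\dots,m$.*

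*(ii) If $\{x^k\}$ is $B$-local for $G^{(\gamma)}$ and $x^0=\mathbf 1$, then $g(x^k)>\varepsilon$ for all $k\le1/(12B\mu_1)$.*

**Proof.** (i) The mapping $F_s$ has Lipschitz constant at most $2\omega_s$ in $x_s$ and at most $3n_s\mu_s$ in $x_{s-1}$. Put $d=x-y$ and $d_0=0$. Admissibility gives, for all $s\in M$,
$$|G_s(x)-G_s(y)|\le\tfrac12(|d_s|+|d_{s-1}|),$$
$$\langle G_s(x)-G_s(y),d_s\rangle\ge\mu_1|d_s|^2-\tfrac12|d_s||d_{s-1}|.$$
The first inequality shows that $G$ is 1-Lipschitz. For $s\ge2$, we have
$$\tfrac12\alpha_s|d_s||d_{s-1}|\le\tfrac{\mu_1}4\big(\alpha_s|d_s|^2+\alpha_{s-1}|d_{s-1}|^2\big).$$
Hence the sum in (2) is at least $\frac{\mu_1}2\sum_s\alpha_s|d_s|^2$.

(ii) Let $s\le j$ and write $u_s^k=u_s(x^k)$. Block $s$ is updated as in Lemma 1, with $u=u_s^k$ and $\eta=\sum_lc_l(F_s(x^k)-F_s(y^l))$. Since $\Phi_s\le2\omega_s+3\mu_s\le3\omega_s$, we obtain
$$|\eta|\le2\omega_s\cdot3B\omega_s+3n_s\mu_s\cdot3B\omega_{s-1}\le7B\omega_s^2,\tag{4}$$
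where the second term is absent for $s=1$. Thus Lemma 1 applies. For $s\ge2$, its part (i), applied to block $s-1$, yields
$$|u_s^{k+1}-e^{i\lambda_k\omega_s}u_s^k|\le3n_s\,|x_{s-1}^{k+1}-e^{i\lambda_k\omega_{s-1}}x_{s-1}^k|\le\frac{12\lambda_k\mu_s}{n_s}\le\frac{\lambda_k\mu_s}{16}.\tag{5}$$
As $x_s^0=u_s^0=1$, Lemma 1(ii) now gives $|x_s^k-u_s^k|\le1/8$ for all $k$ and $2\le s\le j$.

Let $k\le1/(12B\mu_1)$. By Lemma 1(i), $\big||x_1^k|-1\big|\le4B\mu_1k\le1/3$. Since $|x_{s-1}^k|\ge1/2$ implies $|u_s^k|=1$, induction on $s$ gives $1/2\le|x_s^k|\le3/2$ for all $s\le j$. Therefore,
$$g(x^k)\ge(2-|x_j^k|)\,|G_j(x^k)|\ge\frac{\omega_j/2-3\mu_j}{2\gamma_j}\ge\frac\rho8>\varepsilon.\tag{6}$$
□

It remains to choose the frequencies. We first consider methods applied to $G$ itself.

**Theorem 1.** *Let $B\ge1$ and $0<\varepsilon\le10^{-5}/B$. There exist weights $\alpha$ and a VI in $\mathcal V(\alpha)$, with $K=D^m$ and $G\in C^\infty$, such that every $B$-local sequence for $G$ starting at $\mathbf 1$ satisfies*
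$$g(x^k)>\varepsilon\qquad\text{for all }k\le B^{-1}(500\sqrt B\,\varepsilon)^{-2\cdot3^{m-1}}.$$

**Proof.** Take $\gamma=\mathbf 1$, $j=m$ and $\omega_m=\rho$. For $s=m,\dots,2$, set $n_s=\lfloor1/(6\mu_s)\rfloor$ and $\omega_{s-1}=\omega_s/n_s$. Then $n_s\ge\lfloor2/\sigma\rfloor\ge192$, so these numbers are admissible. Since $n_s\ge1/(12\mu_s)$, we have
$$12\mu_{s-1}=12\mu_s/n_s^2\le(12\mu_s)^3 .$$
Together with $12\mu_m=\sigma$, this gives $12\mu_1\le\sigma^{3^{m-1}}$. Now apply Lemma 2. □

Next, we allow the method to select a scaling after the weights have been announced.

**Theorem 2.** *Let $B\ge1$ and $0<\varepsilon\le10^{-5}/B$. There exist weights $\alpha$ with the following property. For every $\gamma\in(0,1]^m$, there is a VI in $\mathcal V(\alpha)$, with $K=D^m$ and $G\in C^\infty$, such that every $B$-local sequence for $G^{(\gamma)}$ starting at $\mathbf 1$ satisfies*
$$g(x^k)>\varepsilon\qquad\text{for all }k\le B^{-1}(500\sqrt B\,\varepsilon)^{-(2^{m+1}-2)}.$$

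**Proof.** It suffices to prove that $g(x^k)>\varepsilon$ for $k\le N=B^{-1}\sigma^{-(2^m-1)}$.

Suppose first that $\gamma_s\le\sigma^{2^m-1}/6$ for some $s$. Take $G(x)=x$, which satisfies (2) for every $\alpha$. In Definition 2 we have $|\sum_lc_ly_s^l|\le2+2B\gamma_s\le3$, so block $s$ moves by at most $3B\gamma_s$ per iteration. Hence $|x_s^k|\ge1/2$ and $g(x^k)\ge1$ for $k\le N$.

Suppose now that $\gamma_s>\sigma^{2^m-1}/6$ for all $s$. Put $\bar\gamma_s=\sigma^{2^{m-s}-1}$, so that $\bar\gamma_m=1$ and $\bar\gamma_{s-1}=\sigma\bar\gamma_s^2$. Let $j$ be the smallest index with $\gamma_j\le\bar\gamma_j$. Set $\omega_j=\rho\gamma_j$ and
$$n_s=\Big\lfloor\frac1{6A\rho\omega_s}\Big\rfloor,\qquad\omega_{s-1}=\omega_s/n_s\qquad(s=j,\dots,2).$$
Again $n_s\ge\lfloor2/\sigma\rfloor\ge192$, and
$$\tfrac\sigma2(\omega_s/\rho)^2\le\omega_{s-1}/\rho\le\sigma(\omega_s/\rho)^2.\tag{7}$$
The right inequality gives $\omega_s\le\rho\bar\gamma_s$ for $s\le j$. By the choice of $j$, it follows that $\omega_s\le\rho\gamma_s$, and hence
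$$n_s\le\frac{\omega_s}{6\rho\mu_s}\le\frac{\gamma_s}{6\mu_s}.$$
The frequencies are therefore admissible, and $12\mu_1\le\sigma\bar\gamma_1^2=\sigma^{2^m-1}$. Lemma 2(ii) gives the required estimate.

Finally, the left inequality in (7) and the lower bound on $\gamma_j$ show that $\mu_1\ge\underline\mu$, where $\underline\mu>0$ depends only on $m$, $B$ and $\varepsilon$. By Lemma 2(i), the weights $\alpha_s=\underline\mu^{2s}$ serve for all $\gamma$. □

**Remark 1.** Bounding higher derivatives does not remove the effect. For fixed $r\ge1$, the derivatives of $h_n$ of orders up to $r$ are bounded by $C_rn^r$, where $C_r\ge3$. For small $\varepsilon$, take $n_s=\lfloor(2C_r\mu_s)^{-1/r}\rfloor$ in the proof of Theorem 1. Then the corresponding derivatives of $G$ are bounded independently of $\varepsilon$, and $\omega_{s-1}=O(\omega_s^{1+2/r})$. For fixed $m$, $r$ and $B$, Lemma 2 gives the lower bound $\Omega(\varepsilon^{-2(1+2/r)^{m-1}})$.

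## 4. Upper bounds

We now show that both exponents are attained by the extragradient method
$$y^k=P_K(x^k-F(x^k)),\qquad x^{k+1}=P_K(x^k-F(y^k)),\tag{8}$$
where, throughout this section, $F=\lambda G^{(\gamma)}$ and $\lambda=1/(14m)$.

We may assume that $K$ has nonempty interior. Indeed, passing to the affine hull of each $K_s$, and projecting $G_s$ onto the parallel subspace, preserves the iterates, the gap and membership in $\mathcal V(\alpha)$. The first lemma explains why the step size need not depend on the weights.

**Lemma 3.** *If a mapping on $K$ is $L$-Lipschitz and satisfies (2) with weights $w$, then it is $3mL$-Lipschitz in the norm $(\sum_sw_s\|x_s\|^2)^{1/2}$.*

**Proof.** Convolution with a smooth probability kernel of small support preserves both assumptions away from the boundary. By passing to the limit, it suffices to treat a smooth mapping on an open convex set.

Let $J=(J_{st})$ be its Jacobian, and put $H_{st}=(w_s/w_t)^{1/2}J_{st}$. The matrix $S=H+H^T$ is positive semidefinite, and its diagonal blocks have norm at most $2L$. Hence all its blocks have norm at most $2L$. If $w_s\le w_t$, then $\|H_{st}\|\le L$, and so $\|H_{ts}\|=\|S_{ts}-H_{st}^T\|\le3L$. Thus $\|H\|\le3mL$. Since $\|H\|$ is the weighted operator norm of $J$, the result follows. □

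Consider a VI in $\mathcal V(\alpha)$ and suppose that
$$\gamma_1\le\dots\le\gamma_m\le1,\qquad\alpha_1\gamma_1\ge\dots\ge\alpha_m\gamma_m.\tag{9}$$
Then $F$ satisfies (2) with the nonincreasing weights $w_s=\alpha_s/\gamma_s$. Define
$$\langle a,b\rangle_{(s)}=\sum_{t\ge s}\frac{w_t}{w_s}\langle a_t,b_t\rangle .$$
The associated seminorm satisfies $\|a_s\|\le\|a\|_{(s)}\le\|a\|$. Write $x_{<s}=(x_1,\dots,x_{s-1})$. If $x,y\in K$ and $\delta\ge\lambda\gamma_s\|x_{<s}-y_{<s}\|$, then
$$\begin{aligned}\langle F(x)-F(y),x-y\rangle_{(s)}&\ge-\delta\|x-y\|_{(s)},\\ \|F(x)-F(y)\|_{(s)}&\le\tfrac12\|x-y\|_{(s)}+\delta.\end{aligned}\tag{10}$$
To see this, let $x'=(y_{<s},x_s,\dots,x_m)$. For the pair $x',y$, both inequalities hold with $\delta=0$, by (2) and Lemma 3. Moreover, (9) gives $(w_t/w_s)\gamma_t^2\le\gamma_s^2$ for $t\ge s$, so $\|F(x)-F(x')\|_{(s)}\le\delta$.

Let $R=4\sqrt m$, which bounds the diameter of $K$, and set
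$$p^k=x^k-y^k,\qquad q^k=x^k-x^{k+1},\qquad v^{k+1}=q^k+F(x^{k+1})-F(y^k),$$
$$\delta_s^k=\lambda\gamma_s\operatorname{diam}\{x^k_{<s},y^k_{<s},x^{k+1}_{<s}\},\qquad\delta_1^k=0.$$
For $k\ge1$, we have $\|v^k\|\le2R$ and
$$v^k-F(x^k)\in N_K(x^k),\qquad p^k-F(x^k)\in N_K(y^k).\tag{11}$$
The normal cone inequalities and the nonexpansiveness of $P_K$ hold block by block, hence also for $\langle\cdot,\cdot\rangle_{(s)}$. Comparing $x^k=P_K(x^k+v^k-F(x^k))$ with the two projections in (8), and using (10), we obtain
$$\|p^k\|_{(s)}\le\|v^k\|_{(s)}\ \ (k\ge1),\qquad\|p^k-q^k\|_{(s)}\le\tfrac12\|p^k\|_{(s)}+\delta_s^k\ \ (k\ge0).\tag{12}$$

The next lemma bounds the residual of blocks $s,\dots,m$ by the cube root of the drift caused by the earlier blocks.

**Lemma 4.** *Suppose that (9) holds.*

*(i) $\|v^k\|_{(1)}\le3R/\sqrt k$ for all $k\ge1$.*

*(ii) Let $0<\nu\le1$ and $k_0\ge1$. If $\delta_s^k\le R\nu^3$ for all $k\ge k_0$, then $\|v^k\|_{(s)}\le7R\nu$ for all $k\ge k_0+2\nu^{-4}$.*

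**Proof.** In this proof, $|\cdot|$ denotes $\|\cdot\|_{(s)}/R$ and $(\cdot,\cdot)$ is the corresponding bilinear form. Fix $k\ge1$, omit this index, mark the index $k+1$ by a plus, and put $\delta=\delta_s^k/R$. By (11) and (10),
$$(v-F(x),p)\ge0,\qquad(p-F(x),q-p)\ge0,$$
$$(F(x^+)-v^+,q)\ge0,\qquad(F(x)-F(x^+),q)\ge-\delta|q|.$$
Adding these inequalities and completing the squares gives
$$|v^+|^2\le|v|^2-|v-p|^2-|p-q|^2+|v^+-q|^2+2\delta|q|.$$
For $\delta=0$, this is the computation behind the monotonicity of the residual in [3]; see also [14].

By (10) and (12), $|v^+-q|\le\frac12|p-q|+\delta$ and $|q|\le\frac32|v|+\delta$. Put $a=|v-p|+|p-q|$. Since $a^2/3\le|v-p|^2+\frac12|p-q|^2$, we obtain
$$|v^+|^2\le|v|^2-a^2/3+3\delta|v|+4\delta^2,\tag{13}$$
$$|q-v|\le a,\qquad|v^+-v|\le\tfrac32a+\delta.\tag{14}$$

(i) For $s=1$, the mapping $F$ is monotone and $\frac12$-Lipschitz in the norm $|\cdot|$, and $P_K$ is also the projection in this norm. For a solution $x^*$, Korpelevich's inequality [9] reads
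$$|x^{k+1}-x^*|^2\le|x^k-x^*|^2-\tfrac34|p^k|^2,\qquad k\ge0.$$
Hence $\sum_k|p^k|^2\le4/3$. Also, $|v^{k+1}|\le|p^k|+\frac32|p^k-q^k|\le\frac74|p^k|$, and $|v^k|$ is nonincreasing by (13). Therefore $k|v^k|^2\le49/12<9$.

(ii) Put $\theta=\nu^2$ and let $k\ge k_0$, so that $\delta\le\theta^{3/2}$. As is customary for damped oscillators, we add a small cross term to the energy:
$$V_k=|v^k|^2+\theta\,(v^k,x^k-x^0).$$
Since $|v|\le2$ and $|x-x^0|\le1$, we have $\big|V_k-|v^k|^2\big|\le2\theta$. By (14),
$$(v^+,x^+-x^0)-(v,x-x^0)=(v^+-v,x^+-x^0)-(v,q)\le\tfrac72a+\delta-|v|^2.$$
We combine this with (13) and the estimates
$$\tfrac72\theta a-\tfrac13a^2\le\tfrac{147}{16}\theta^2,\qquad3\delta|v|\le\tfrac\theta2|v|^2+\tfrac92\theta^2,\qquad4\delta^2+\theta\delta\le5\theta^2 .$$
This gives
$$V_{k+1}\le V_k-\tfrac\theta2|v^k|^2+19\theta^2\le(1-\tfrac\theta2)V_k+20\theta^2 .$$
As $V_{k_0}\le6$, for $k\ge k_0+2\theta^{-2}$ we get $|v^k|^2\le6e^{-1/\theta}+42\theta\le48\theta$. □

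**Theorem 3.** *Consider a VI in $\mathcal V(\alpha)$, with the blocks numbered so that $\alpha_1\ge\dots\ge\alpha_m$. Let $0<\varepsilon\le1$ and $\tau=\varepsilon/(1600m^{3/2})$, and let $\{x^k\}$ be generated by (8) from any $x^0\in K$.*

*(a) If $\gamma=\mathbf 1$, then $g(x^k)\le\varepsilon$ for all $k\ge3m\,\tau^{-2\cdot3^{m-1}}$.*

*(b) If*
$$\gamma_m=1,\qquad\gamma_{s-1}=\gamma_s\max\{\alpha_s/\alpha_{s-1},\ \tau^2\gamma_s\}\quad(s=m,\dots,2),\tag{15}$$
*then $g(x^k)\le\varepsilon$ for all $k\ge3m\,\tau^{-(2^{m+1}-2)}$.*

**Proof.** Put $\tau_s=\tau^{3^{m-s}}$ in case (a) and $\tau_s=\tau\gamma_s$ in case (b). In both cases (9) holds, $\tau_1\le\dots\le\tau_m$, and $\tau_s\le\tau\gamma_s$. Moreover, every $s\ge2$ satisfies one of the following conditions:

(I) $\gamma_s\tau_{s-1}\le\tau_s^3$ and $\tau_{s-1}\le\tau_s^2$;

(II) $w_s\tau_s^2=w_{s-1}\tau_{s-1}^2$.

Indeed, (I) holds in case (a), and in case (b) when the second term in (15) attains the maximum. Otherwise $\alpha_s\gamma_s=\alpha_{s-1}\gamma_{s-1}$, which gives (II).

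Let $T=\lceil2\tau_1^{-2}\rceil$. We prove by induction on $s$ that
$$\|v^k\|_{(s)}\le7R\tau_s,\qquad\operatorname{diam}\{x_s^k,y_s^k,x_s^{k+1}\}\le14R\tau_s\qquad\forall k\ge sT.\tag{16}$$
For $s=1$, this follows from Lemma 4(i) and (12). Let $s\ge2$ and suppose that (16) holds for all smaller indices. For $k\ge(s-1)T$, we then have
$$\delta_s^k\le14\lambda\sqrt m\,R\gamma_s\tau_{s-1}\le R\gamma_s\tau_{s-1}.$$
Under (I), we have $\delta_s^k\le R\tau_s^3$ and $2\tau_s^{-4}\le T$, so the first inequality in (16) follows from Lemma 4(ii). Under (II), it follows from $w_s\|v^k\|_{(s)}^2\le w_{s-1}\|v^k\|_{(s-1)}^2$. In either case, the second inequality follows from the first, (12) and $\delta_s^k\le R\tau_s$.

For $k\ge mT$ and $y_s\in K_s$, (11) and (16) give
$$\lambda\gamma_s\langle G_s(x^k),x_s^k-y_s\rangle\le\langle v_s^k,x_s^k-y_s\rangle\le28R\tau\gamma_s .$$
Hence $g(x^k)\le1568m^{3/2}\tau\le\varepsilon$. Finally, $mT\le3m\tau_1^{-2}$. In case (a), $\tau_1=\tau^{3^{m-1}}$. In case (b), the inequalities $\gamma_{s-1}\ge\tau^2\gamma_s^2$ give $\tau_1\ge\tau^{2^m-1}$. □

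The method in case (a) uses neither the weights nor their order.

Let $N(\alpha,\gamma,\varepsilon)$ be the supremum, over all VIs in $\mathcal V(\alpha)$ and all starting points, of the first index $k$ at which method (8) gives $g(x^k)\le\varepsilon$.

**Corollary 1.** *For fixed $m$ and $\varepsilon\to0$,*
$$\sup_\alpha N(\alpha,\mathbf 1,\varepsilon)=\Theta\big(\varepsilon^{-2\cdot3^{m-1}}\big),\qquad\sup_\alpha\inf_{\gamma\in(0,1]^m}N(\alpha,\gamma,\varepsilon)=\Theta\big(\varepsilon^{-(2^{m+1}-2)}\big).$$
*If $m\ge2$ and $\varepsilon<1$, then $\sup_\alpha N(\alpha,\alpha/\max_s\alpha_s,\varepsilon)=\infty$.*

**Proof.** Method (8) is 1-local for $G^{(\gamma)}$, so the first two assertions follow from Theorems 1–3. For the last, take $G(x)=x$ as in the proof of Theorem 2, and let one weight tend to zero. □

**Remark 2.** If $\gamma=\mathbf 1$ and $\kappa=\max_s\alpha_s/\min_s\alpha_s$, then Lemma 4(i) gives $g(x^k)=O(m^{3/2}\sqrt{\kappa/k})$. Thus, for $m\ge2$, the weights in Theorem 1 cannot be chosen independently of $\varepsilon$.

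## 5. Applications to anchoring and averaging

We now examine the two usual ways of accelerating the extragradient method. For a fixed $\lambda\in(0,1]$, the projected form of the anchored method of Yoon and Ryu [15] is
$$z^k=x^k+\frac{x^0-x^k}{k+2},\qquad y^k=P_K(z^k-\lambda G(x^k)),\qquad x^{k+1}=P_K(z^k-\lambda G(y^k)).\tag{17}$$
The following bound concerns its last iterate only.

**Theorem 4.** *Let $m\ge2$ and $\lambda\in(0,1]$. For every sufficiently small $\varepsilon>0$, there exist weights $\alpha$, a VI in $\mathcal V(\alpha)$, a starting point and an index $N\ge(500\varepsilon)^{-3^{m-1}}$ such that method (17) gives $g(x^N)>\varepsilon$.*

**Proof.** Take the example of Theorem 1 with $B=1$. Replace its first block, and the forcing of its second block, by
$$K_1=[-2,2],\qquad G_1(x)=\beta x_1-2\omega_1,\qquad x_1^0=0,\qquad u_2(x)=e^{in_2x_1}.$$
Put $N=\lfloor1/\omega_1\rfloor$. Since $12A\omega_1^2\le\sigma^{3^{m-1}}$, this index has the required size. We also have $\omega_1\le12A\omega_2^3$. Hence, as $\varepsilon\to0$,
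$$\omega_1/\omega_s^2\to0,\qquad\mu_sN\to\infty\qquad(s\ge2).\tag{18}$$

First let $\beta=0$. Induction gives $x_1^k=\lambda\omega_1(k+2-2/(k+1))$ for $k\le N$. If $N/2\le k<N$, then $1/(k+1)\le2\omega_1$, so
$$|u_2^{k+1}-e^{i\lambda\omega_2}u_2^k|\le8\lambda\omega_2\omega_1^2\le\lambda\mu_2/16 .$$
For these $k$ and all $s$, we have $|z_s^k-x_s^k|\le8\omega_1$ and $|y_s^k-x_s^k|\le3\omega_s+8\omega_1$. As in (4), each block $s\ge2$ is therefore updated as in Lemma 1, with
$$|\eta|\le7\omega_s^2+16\omega_1/\lambda\le8\omega_s^2$$
for small $\varepsilon$. In particular, (5) holds for $s\ge3$. By Lemma 1(ii) and (18), for small $\varepsilon$,
$$|x_s^N-u_s^N|\le\tfrac18+3(1-\lambda\mu_s)^{\lfloor N/2\rfloor}\le\tfrac14\qquad(s\ge2).$$
Since $|u_2^N|=1$, we obtain successively $3/4\le|x_s^N|\le5/4$ for $s\ge2$. As in (6), $g(x^N)\ge\rho/8>\varepsilon$.

By continuity, $g(x^N)>\varepsilon$ remains true for some $\beta\in(0,\mu_1)$. The proof of Lemma 2(i), with $\beta$ in place of $\mu_1$, then supplies the weights. □

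For averaged iterates there is no uniform estimate at all, even with two blocks.

**Example 1.** Fix $\lambda\in(0,1]$. For a large integer $N$, let $\omega=2\pi/(\lambda N)$ and
$$K=D\times[-2,2],\qquad G_1(x)=(\omega^2-i\omega)x_1,\qquad G_2(x)=\tfrac12(x_2-|x_1|).$$
As in Lemma 2(i), this VI belongs to $\mathcal V((1,\omega^4))$. Apply the extragradient method with step size $\lambda$ to $G$, starting at $(1,1)$. Each of the first $N$ iterations multiplies $x_1$ by $e^{2\pi i/N}+O(N^{-2})$, and the update of $x_2$ is a contraction. Hence, uniformly for $k\le N$,
$$x_1^k=e^{2\pi ik/N}+O(1/N),\qquad x_2^k=1+O(1/N).$$
The average of $x^1,\dots,x^N$ therefore tends to $(0,1)$ as $N\to\infty$, and its gap tends to $3/2$.

## 6. Conclusions

For Lipschitz problems on compact product sets, relative monotonicity gives the extragradient method a rate independent of the weights. The worst-case number of iterations is nevertheless doubly exponential in the number of blocks. No local method improves the exponent $2\cdot3^{m-1}$, and no constant scaling chosen from the weights and the accuracy brings it below $2^{m+1}-2$.

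These are bounds for the specified methods, not for arbitrary algorithms: our examples are block triangular and can be solved one block at a time. Theorem 2 also does not cover scalings which vary with the iteration or use further information about $G$. We leave open the exact exponents for relatively pseudomonotone mappings.
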